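\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title[New Q-Newton's method Backtracking for polynomial systems]{New Q-Newton's method Backtracking for complex polynomial systems: spurious attractors and global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One can try to solve complex polynomial equations $P_1=\ldots=P_N=0$ by minimising $\sum|P_i|^2$. In one variable, Truong's New Q-Newton's method Backtracking is known to find a root of every polynomial from almost every initial point. We show that this is false in every dimension $n\geq2$. On an explicit pair of quadratic equations with four simple roots, an open set of initial points converges to a non-root, for every regularisation exponent $\tau>1/2$ and all values of the other parameters. In a natural sparse family of systems we find the exact threshold: the method fails on an open set of systems if $\tau>2/3$, and succeeds on almost every system if $\tau<2/3$.

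We then prove two convergence theorems which hold for every system with at most as many equations as unknowns. In almost every affine chart of projective space, the method approaches the solution set from almost every initial point. With an explicit choice of bases in Truong's generalised framework, applied to a homogeneous formulation, every initial point on the unit sphere succeeds. The squared residual then falls below $\epsilon$ within $\mathrm{poly}(n,d)\,\epsilon^{-3}\log(2/\epsilon)$ iterations, where $d$ bounds the degrees.
\end{abstract}
\maketitle

\section{Introduction}

Let $F=(P_1,\ldots,P_N):\C^n\to\C^N$ be a polynomial map with $N\leq n$, and consider $f=|P_1|^2+\ldots+|P_N|^2$ as a function on $\R^m$, $m=2n$. Over the complex numbers, minimising $f$ is a promising way to find roots. For instance, if $N=n$ and $F$ is proper, then $F$ is open, so every local minimum of $f$ is a root. The obstacles are the critical points of $f$ which are not roots. We call them {\bf false critical points}. They can be degenerate even when all roots are simple, as the origin is for $z^3-1$.

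New Q-Newton's method \cite{Tetal} shifts the Hessian by a multiple of a power of $|\nabla f|$ and reverses the signs of the negative eigenvalues. The second operation is also that of the saddle-free Newton method \cite{Dauphin}. Truong added a line search in \cite{T1}. In \cite{T2} he allowed an arbitrary exponent and an arbitrary orthonormal basis at each step; see also \cite{T3}. This framework is recalled in Algorithm \ref{alg}, where we also permit $\gamma_0=1$. For a real symmetric matrix $A$, we write $minsp(A)$ for the least modulus of an eigenvalue, and $|A|=(A^2)^{1/2}$. Throughout, $g=\nabla f$, $H=\nabla^2f$, and $\ip{\cdot}{\cdot}$ is the real inner product.

\medskip
\begin{algorithm}[H]
Given: distinct $\delta_0,\ldots,\delta_m\in\R$, $\tau>0$, $0<\gamma_0\leq1$, and $x_0\in\R^m$\;
$\kappa:=\frac12\min_{i\neq j}|\delta_i-\delta_j|$\;
\For{$k=0,1,2,\ldots$}{
$g:=\nabla f(x_k)$, $H:=\nabla^2f(x_k)$ (if $g=0$, the sequence stays at $x_k$)\;
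$A:=H+\delta_j|g|^\tau Id$, for the first $j$ with $minsp(A)\geq\kappa|g|^\tau$\;
choose an orthonormal basis $e_1,\ldots,e_m$\;
$w:=\sum_i\frac{\ip{g}{e_i}}{|Ae_i|}e_i$ and $\widehat w:=w/\max\{1,|w|\}$\;
$\gamma:=$ the first of $\gamma_0,\gamma_0/3,\ldots$ with $f(x_k-\gamma\widehat w)\leq f(x_k)-\gamma\ip{g}{\widehat w}/3$\;
$x_{k+1}:=x_k-\gamma\widehat w$\;
}
\caption{New Q-Newton's method Backtracking G \cite{T2}}\label{alg}
\end{algorithm}
\medskip

The index $j$ exists because each eigenvalue of $H$ excludes at most one $\delta_j$. If the basis consists of eigenvectors of $H$, then $w=|A|^{-1}g$. We call this version {\bf BNQN}. It is the method of \cite{T1} when $\tau>1$, and the version G1 of \cite{T2} when $\tau\leq1$. We write $\delta=(\delta_0,\ldots,\delta_m)$, and call a method {\bf generally convergent} for $F$ if it converges to a root from almost every initial point.

By \cite[Theorem 1.4]{T2}, for small $\tau$ the iterates either tend to infinity or converge to a critical point of $f$. Non-degenerate saddle points are avoided \cite{T2,T3}, but this leaves open whether the limit is a root. For $n=1$, Forn\ae ss, Hu and Truong \cite{FHT} proved that BNQN is generally convergent for every non-constant polynomial, however degenerate its false critical points are. Our first result shows that their theorem does not extend to any higher dimension.

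Let $\mathcal F$ be the family of systems $(1+Q_4,Q_2)$ on $\C^2$, where $Q_j$ is a homogeneous polynomial of degree $j$.

\begin{theorem}\label{Th1}
1) Let $n\geq2$ and consider the system
\begin{equation}\label{conics}
z_1^2-2=0,\qquad 2z_1+18z_1^2-6z_1z_2+z_2^2=0,\qquad z_3=\ldots=z_n=0.
\end{equation}
It has four roots, all simple, and $f$ has compact sublevels. For every $\tau>1/2$ and all $\gamma_0,\delta$, there is a non-empty open set of initial points from which BNQN converges to the origin, where $f=4$.

2) There is a non-empty open subset of $\mathcal F$ with the following property. For each of its systems, every $\tau>2/3$ and all $\gamma_0,\delta$, BNQN converges to the origin, where $f=1$, from a non-empty open set of initial points.
\end{theorem}

The mechanism differs from the familiar attraction of the critical point of $x^3$, where the function is convex on the side from which the iterates arrive. Here $H$ has a negative eigenvalue at every iterate. The iterates move along a ridge of $f$, and the matrix $|A|^{-1}$ makes this ridge attracting.

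The small exponents introduced in \cite{T2} remove this effect for a large class of critical points. We say that a critical point $x^*$ has a {\bf regular leading form} of degree $p$ if
$$f(x^*+x)=f(x^*)+C(x)+O(|x|^{p+1}),$$
where $C$ is homogeneous of degree $p$ and $\nabla C(x)\neq0$ for $x\neq0$. For $p=2$ this is non-degeneracy. For a non-constant polynomial in one variable, every false critical point is of this kind.

\begin{theorem}\label{Th2}
1) Let $x^*$ be a false critical point with a regular leading form of degree $p$. Assume that $p=2$ or $\tau<(p-2)/(p-1)$. Then for almost all $(\gamma_0,\delta)$, the initial points from which BNQN converges to $x^*$ form a set of measure zero.

2) Let $\tau<2/3$. For almost every system in $\mathcal F$ and almost all $(\gamma_0,\delta)$, BNQN is generally convergent.
\end{theorem}

Thus $2/3$ is the exact threshold for the family $\mathcal F$.

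To treat all systems, we homogenise. Let $P_1,\ldots,P_N$ now be non-constant homogeneous polynomials on $\C^{n+1}$, with $N\leq n$. Put $\Phi=\sum|P_i|^2$, and let $Z\subset\mathbb P^n$ be the solution set, which is never empty. A matrix $T\in GL_{n+1}(\C)$ defines an affine chart, in which the cost function is $f_T(x)=\Phi(T(1,x))$, $x\in\C^n$.

\begin{theorem}\label{Th3}
Fix any such system, any $\tau>0$ and any $0<\gamma_0\leq1$. For almost all $(T,\delta)$ and almost every $x_0$, the sequence constructed by BNQN for $f_T$ has the following properties.

1) Every cluster point in $\mathbb P^n$ of $[T(1,x_k)]$ belongs to $Z$.

2) Assume that $Z$ is finite, and that either $\tau<1$ or all solutions are simple. Then $x_k$ converges to a root.

3) If $x_k$ converges to a simple root and $\gamma_0=1$, then the order of convergence is at least $1+\min\{1,\tau\}$.
\end{theorem}

So, for systems with simple solutions, the theorem of \cite{FHT} holds in almost every chart, and by Theorem \ref{Th1} it can fail in a given one. The proof combines Sard's theorem with Truong's avoidance of non-degenerate saddle points, which we reprove in the form needed.

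Exceptional initial points are unavoidable for BNQN. For example, if the coefficients and the initial point are real, then so are all iterates. The freedom to choose the basis removes this limitation. Let the degrees be at most $d$, scale the system so that $\Phi\leq1$ on the unit sphere, and put
\begin{equation}\label{sphere}
f(z)=\Phi(z)+4d^2(|z|^2-1)^2,\qquad z\in\C^{n+1}=\R^m,\quad m=2n+2.
\end{equation}
By Cauchy's estimates, the derivatives of $f$ of orders $1,2,3$ have norm at most $L=c_0d^3$ on the ball $|z|\leq1+2/d$, where $c_0\geq1$ is an absolute constant. We use the parameters
$$\tau=\tfrac12,\quad\gamma_0=1,\quad K=10^5m^3,\quad\kappa=KL,\quad\delta_j=2\kappa(j+1),\quad\eta=\frac1{2400\sqrt m}.$$

{\bf New Q-Newton's method Backtracking G5:} Put $H_-=(|H|-H)/2$, $\sigma=\|H_-\|$ and $\rho=\kappa|g|^{1/2}$. Take an orthonormal eigenbasis of $H$. Use it if $\sigma<K\rho$ or $|H_-g|\geq\eta\sigma\rho|A^{-1}g|$. Otherwise pick three of its vectors: $v$ with the least eigenvalue, $s$ with the eigenvalue closest to $0$, and $u$ maximising $|\ip gu|/|Au|$. Then:

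i) Either put $y=v$, or (allowed when $s\neq u$) replace the pair $v,s$ by $y=(v+s)/\sqrt2$ and $(v-s)/\sqrt2$.

ii) Replace the pair $u,y$ by $(4u\pm3y)/5$ and $(\mp3u+4y)/5$.

Among the at most four resulting bases, use one which maximises $|\ip wv|$.

\begin{theorem}\label{Th4}
There is an absolute constant $c$ with the following property. For every system as above and {\bf every} initial point on the unit sphere, the sequence constructed by G5 for \eqref{sphere} satisfies
$$f(x_k)\leq\epsilon\qquad\text{whenever }0<\epsilon\leq1\text{ and }k\geq(2nd)^c\,\epsilon^{-3}\log(2/\epsilon).$$
All cluster points of $[x_k]$ lie in $Z$. If $Z$ is finite, then $[x_k]$ converges.
\end{theorem}

Globally convergent algorithms designed specifically for equations go back to Hirsch and Smale \cite{HS} and Shub and Smale \cite{SS}. Homotopy methods run in polynomial time on average or after a random perturbation \cite{BP,BC,Lairez}. They return approximate zeros in Smale's sense, which is a stronger output than a small residual. Theorem \ref{Th4} is a worst-case bound on the residual for a deterministic descent method.

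Several ideas in the proofs are borrowed. Finding non-positive curvature on a complex line is the argument behind the Lefschetz theorem \cite{AF,Bott}. The passage from local stable sets to global null sets follows \cite{LSJR,Tetal,MB}. The control function used for Theorem \ref{Th2} is modelled on \cite{KMP}. For Theorem \ref{Th4} we use regularisation by $|g|^{1/2}$, as in \cite{Mish}, and the doubling of unstable components observed in \cite{PMR}.

Section \ref{S2} contains the proofs. Section \ref{S3} discusses the assumptions, what remains open, and implementation.

\section{Proofs of main results}\label{S2}

A subscript $+$ denotes the value of a quantity after one step. The following facts are essentially in \cite{T1,T2}.

\begin{lemma}\label{basic}
Let $f$ be $C^2$ and let $\{x_k\}$ be constructed by Algorithm \ref{alg}.

1) Every cluster point is a critical point.

2) If some cluster point is a non-degenerate critical point, then $\{x_k\}$ converges.

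3) If $\tau<1$, and $\{x_k\}$ is bounded with at most countably many cluster points, then it converges.
\end{lemma}

\begin{proof}
1) Near a non-critical point, the numbers $|Ae_i|$ lie in a compact subset of $(0,\infty)$. Hence $\ip g{\widehat w}$ and $\gamma$ are bounded below there, and each visit lowers $f$ by a fixed amount. This cannot happen infinitely often, since $f(x_k)$ converges when there is a cluster point.

2) Near such a point $x^*$ we have $|w|\leq c|x-x^*|$. If the sequence did not converge, then for each small $r$ it would visit the shell $r\leq|x-x^*|\leq(1+c)r$ infinitely often. By 1), $x^*$ would not be an isolated critical point.

3) By 1), $g(x_k)\to0$, so $|w|\leq|g|^{1-\tau}/\kappa\to0$. The cluster set is therefore connected. Being countable, it is a point.
\end{proof}

We now describe the attracting ridges. Let $C$ be a real homogeneous polynomial of degree $p\geq3$. Suppose that $\nabla^2C(X_0)$ is invertible and has exactly one negative eigenvalue $-\sigma$, counted with multiplicity. In a cone around $X_0$, let $e(X)$ be a smooth unit eigenvector for the negative eigenvalue, and put $\psi(X)=\ip X{e(X)}$. We call $X_0$ {\bf trapping} if
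$$\psi(X_0)=0\qquad\text{and}\qquad\vartheta:=d\psi(X_0)\,e(X_0)\in(-1,0).$$
Euler's identity $\nabla^2C(X)X=(p-1)\nabla C(X)$ gives
\begin{equation}\label{W}
W(X):=|\nabla^2C(X)|^{-1}\nabla C(X)=\frac{X-2\psi(X)e(X)}{p-1}.
\end{equation}
Differentiating the eigenvector equation in the direction $e=e(X_0)$ gives
\begin{equation}\label{theta}
\vartheta=1-\ip{X_0}{(\nabla^2C(X_0)+\sigma Id)^{-1}b}.
\end{equation}
Here $b$ is the projection of $\nabla(\partial_e^2C)(X_0)$ to $e^\perp$, and the inverse is taken on $e^\perp$.

\begin{lemma}\label{trap}
Let $C$ have a trapping point and let $f$ be real analytic. Assume one of the following.

a) $f(X)=f(0)+C(X)+O(|X|^{p+1})$ and $\tau>(p-2)/(p-1)$.

b) In orthonormal coordinates $(X,t)$ we have $f=f(0)+\frac12\ip{Bt}t+O(|(X,t)|^3)$ with $B$ positive definite, $C$ is the cubic part of $f(X,0)$, and $\tau>1/2$.

Then BNQN converges to $0$ from a non-empty open set of initial points.
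\end{lemma}

\begin{proof}
Normalise $|X_0|=1$. We work where $r=|X|$ is small and $X/r$ is near $X_0$. In case b), we fix $a$ with $\max\{1,1/\tau\}<a<2$ and also require $|t|<r^a$.

{\bf Step 1: the direction $w$.} In case a), $g=\nabla C+O(r^p)$ and $A=\nabla^2C+O(r^{p-2+\beta})$, where $\beta=\min\{1,\tau(p-1)-(p-2)\}>0$. The map $A\mapsto|A|^{-1}$ is smooth on invertible symmetric matrices. After scaling by $r^{p-2}$, this gives $w=W(X)+O(r^{1+\beta})$.

In case b), put $\beta=\min\{a,a\tau\}-1>0$. Then $|g|=O(r^a)$ and
$$g=\begin{pmatrix}\nabla C+O(r^{1+a})\\ Bt+O(r^2)\end{pmatrix},\qquad
A=\begin{pmatrix}\nabla^2C+O(r^{1+\beta})&O(r)\\ O(r)&B+O(r)\end{pmatrix}.$$
The spectral projection of $A$ for the eigenvalues near $0$ is within $O(r)$ of the projection to the $X$-space. So an orthogonal matrix $Id+O(r)$ makes $A$ block diagonal. This change of coordinates preserves the displayed estimates for $g$ and for the diagonal blocks. Computing $|A|^{-1}g$ by blocks and changing back, we find
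\begin{equation}\label{wb}
w=\big(W(X)+O(r^{1+\beta}),\ t+O(r^2)\big).
\end{equation}

{\bf Step 2: an invariant region.} Consider a step with any $\gamma\in(0,1]$. Put $s=\gamma/(p-1)$ and $s'=s/(1-s)\in(0,1]$. By \eqref{W},
$$X_+=(1-s)\big[X+s'\big(2\psi e+O(r^{1+\beta})\big)\big].$$
The function $\chi=\psi/r$ is homogeneous of degree $0$, and $d\chi(X_0)e(X_0)=\vartheta$. By the mean value theorem,
$$\chi_+=(1+2s'\widetilde\vartheta)\chi+O(\gamma r^\beta),\qquad r_+=r\big(1-s+O(\gamma|\chi|+\gamma r^\beta)\big),$$
where $\widetilde\vartheta$ is as close to $\vartheta$ as we wish if the region is small. Since $-1<\vartheta<0$, there is $c>0$, independent of $\gamma$, such that
$$|\chi_+|\leq(1-c\gamma)|\chi|+\frac\gamma cr^\beta,\qquad r_+^\beta\leq(1-c\gamma)r^\beta,\qquad
\Big|\frac{X_+}{r_+}-\frac Xr\Big|\leq\frac\gamma c(|\chi|+r^\beta).$$
Hence
$$\Lambda=|X/r-X_0|+c^{-2}|\chi|+(c^{-2}+c^{-4})r^\beta$$
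does not increase while $\Lambda<\epsilon$, for a small $\epsilon>0$. In case b), \eqref{wb} and Bernoulli's inequality also give
$$|t_+|\leq r^a\big(1-\gamma+O(\gamma r^{2-a})\big),\qquad r_+^a\geq r^a\big(1-a\gamma/2-O(\gamma\epsilon)\big).$$
As $a<2$, we get $|t_+|<r_+^a$ when $\epsilon$ is small.

So the open set defined by $r>0$, $\Lambda<\epsilon$ (and $|t|<r^a$ in case b)) is invariant. It contains the small positive multiples of $X_0$. Since $\nabla C(X_0)\neq0$, the only critical point in its closure is $0$. Lemma \ref{basic} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
1) The roots are given by $z_1=\pm\sqrt2$ and $(z_2-3z_1)^2=-18\mp2\sqrt2$, so there are four and they are simple. The top degree forms of the equations have no common zero except $0$, so $f$ has compact sublevels. With $q=18z_1^2-6z_1z_2+z_2^2$,
$$f=4+8(\im z_1)^2+\sum_{j\geq3}|z_j|^2+4\re(\overline{z_1}q)+|z_1|^4+|q|^2.$$
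This is case b) of Lemma \ref{trap}, with $X=(x,u,v)=(\re z_1,\re z_2,\im z_2)$ and
$$C/4=x(18x^2-6xu+u^2-v^2).$$
The factor $4$ does not affect $\psi$. At $X_0=(1,8,0)$ the Hessian of $C/4$ is
$$\begin{pmatrix}12&4&0\\4&2&0\\0&0&-2\end{pmatrix}.$$
Its upper block is positive definite, so $e=(0,0,1)$ and $\psi(X_0)=0$. Since $\partial_v^2(C/4)=-2x$, formula \eqref{theta} gives
$$\vartheta=1+\begin{pmatrix}1&8\end{pmatrix}\begin{pmatrix}14&4\\4&4\end{pmatrix}^{-1}\begin{pmatrix}2\\0\end{pmatrix}=-\frac25.$$
Thus $X_0$ is trapping.

2) For a system in $\mathcal F$ we have $f=1+C+|Q_4|^2$, where $C=2\re Q_4+|Q_2|^2$ has degree $4$. Take
$$Q_2=8z_1z_2-4z_2^2,\qquad Q_4=12z_1^4-5z_1^3z_2-32z_1^2z_2^2+37z_1z_2^3-10z_2^4.$$
Then $C=\re R+2(\im Q_2)^2$, where
$$R=2Q_4+Q_2^2=24z_1^4-10z_1^3z_2+10z_1z_2^3-4z_2^4.$$
At a real point, $\nabla^2C$ is block diagonal. It equals $R''$ in the real directions and $4Q_2'(Q_2')^{\top}-R''$ in the imaginary directions, where primes denote the complex gradient and Hessian. At the real point $X_0=(1,1)$ we have $R''=\diag(228,12)$ and $Q_2'=(8,0)^\top$. So
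$$\nabla^2C(X_0)=\diag(228,12,28,-12).$$
The vector $e$ is the direction of $\im z_2$, and $\psi(X_0)=0$.

The function $\partial_e^2C$ is invariant under complex conjugation, and equals $4(\partial_2Q_2)^2-\partial_2^2R$ at real points. Its gradient at $X_0$ is therefore $(-60,36,0,0)$, and
$$\vartheta=1+\frac{60}{240}-\frac{36}{24}=-\frac14.$$
Since $d\psi(X_0)\neq0$, for every nearby pair $(Q_4,Q_2)$ the function $\psi$ has a zero near $X_0$, and this zero is trapping. Case a) of Lemma \ref{trap} applies.
\end{proof}

The next three lemmas are used for Theorems \ref{Th2} and \ref{Th3}.

\begin{lemma}\label{levi}
Let $C$ be the leading form of $f-f(x^*)$ at a false critical point $x^*$. Then $\nabla^2C$ is nowhere positive definite.
\end{lemma}

\begin{proof}
Let $F(x)\neq0$. Since $N-1<n$, there is $v\neq0$ with $dF(x)v\in\C F(x)$. The Laplacian of $\zeta\mapsto\log f(x+\zeta v)$ at $0$ is
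$$4|F|^{-4}\big(|F|^2|dF\,v|^2-|F^*dF\,v|^2\big)=0.$$
So $\nabla^2\log f$ is nowhere positive definite. If $p=\deg C$, then $r^{2-p}\nabla^2\log f(x^*+rX)$ tends to $\nabla^2C(X)/f(x^*)$ as $r\to0^+$, and the claim follows.
\end{proof}

For $\alpha\in\R$, put $w_\alpha=\big|H+\alpha|g|^\tau Id\big|^{-1}g$ and $u_\alpha=w_\alpha/|w_\alpha|$. These maps are analytic on the open set where $g\neq0$ and the matrix is invertible. At each non-critical point, BNQN applies one of the countably many maps
$$x-\gamma w_{\delta_j}(x),\qquad x-\gamma u_{\delta_j}(x)\qquad(\gamma=\gamma_03^{-i}).$$
We call the parameters {\bf admissible} for $f$ if each of these maps has non-zero Jacobian almost everywhere on its domain. By the inverse function theorem, the initial points whose orbit meets a given null set then form a null set.

\begin{lemma}\label{adm}
Let $f$ be real analytic.

1) For each $\delta$, the parameters are admissible for almost every $\gamma_0$.

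2) For each $\gamma_0$, they are admissible for $x\mapsto f(tx)$ for almost all $(t,\delta)$ with $t>0$.
\end{lemma}

\begin{proof}
1) At a fixed $x$, each Jacobian is a polynomial in $\gamma$ with constant term $1$. Apply Fubini's theorem.

2) Fix $\gamma$ and a non-critical point $x$. Let $I$ be one of the finitely many open intervals of $\alpha$ on which $H+\alpha|g|^\tau Id$ is invertible at $x$. The sign $S$ of this matrix is a difference of spectral projections of $H$, and its germ at $x$ does not depend on $\alpha\in I$. We have $w_\alpha=S(H+\alpha|g|^\tau Id)^{-1}g$. So $Dw_\alpha(x)$ agrees on $I$ with a rational function of $\alpha$ which tends to $0$ at infinity. Therefore $\det(Id-\gamma Dw_\alpha(x))$ has finitely many zeros in $I$. This applies to each function $f(t\,\cdot)$, and Fubini's theorem settles the maps of the first kind.

For $f(t\,\cdot)$, the maps of the second kind are $x-\gamma u_{\alpha'}(y)$, where $y=tx$, $\alpha'=\alpha t^{\tau-2}$, and $u$ refers to $f$. Their Jacobian is $\det(Id-\gamma t\,Du_{\alpha'}(y))$. For fixed $(\alpha',y)$ it vanishes for finitely many $t$. The change of variables $(t,\alpha,x)\mapsto(t,\alpha',y)$ is a diffeomorphism, so Fubini's theorem applies again.
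\end{proof}

\begin{lemma}\label{cone}
Let $M$ be symmetric with least eigenvalue $\lambda$. Let $\Pi$ be the projection to the corresponding eigenspace, and $\mathcal K=\{v:|v-\Pi v|<|\Pi v|\}$. The following holds for all small $\epsilon>0$. If $v\in\mathcal K$, $\|E\|\leq\epsilon$, $h>0$ and $h\|M\|\leq1$, then $v'=v-h(M+E)v$ satisfies
$$v'\in\mathcal K,\qquad|\Pi v'|\geq(1-h\lambda-2h\epsilon)|\Pi v|,$$
provided that $\lambda\leq0$ and $M\neq0$. Moreover, a set with no difference of two points in $\mathcal K$ is null.
\end{lemma}

\begin{proof}
The inequality follows from $|v|\leq2|\Pi v|$. If $M=\lambda Id$, then $\lambda<0$, so $v'\neq0$, which suffices. Otherwise let $\lambda'$ be the next eigenvalue. Then $|v'-\Pi v'|\leq(1-h\lambda'+2h\epsilon)|\Pi v|$, so $v'\in\mathcal K$ when $4\epsilon<\lambda'-\lambda$. A set as in the last statement is contained in a Lipschitz graph over $\ker\Pi$.
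\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
1) Let $x^*=0$. By Lemma \ref{adm}, we may assume that the parameters are admissible.

Suppose first that $p=2$. Near $0$ the algorithm uses $\delta_0$, and $\widehat w=w$. It accepts $\gamma_0$, because $\ip{Hw}w\leq(1+o(1))\ip gw$ and $|w|^3=o(\ip gw)$. Since $\|DA\|\,|g|=O(|g|+|g|^\tau)$, the derivative $Dw$ tends to $M=|H(0)|^{-1}H(0)$ at $0$. By Lemma \ref{levi}, the least eigenvalue of $M$ is $-1$.

Apply Lemma \ref{cone} with $h=\gamma_0$ to the difference of two orbits which stay in a small ball. If the difference were in $\mathcal K$, it would grow exponentially, which is impossible. So the points whose orbit stays in the ball form a null set, and admissibility gives the claim.

Now let $p\geq3$. We may also assume that $|\delta_j|\neq\kappa$ for all $j$. Put $q=(p-1)(1-\tau)>1$, $\beta=\min\{1,q-1\}$ and $r=|x|$. Near $0$, $|g|$ is comparable to $r^{p-1}$, and $\|H\|/|g|^\tau=O(r^{q-1})$. Hence the algorithm uses the first $\delta_j$ with $|\delta_j|>\kappa$, has $\widehat w=w$, and accepts $\gamma_0$. From
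$$w=|\delta_j|^{-1}|g|^{-\tau}\big(Id+\delta_j^{-1}|g|^{-\tau}H\big)^{-1}g$$
we obtain
\begin{equation}\label{V}
\gamma_0w=V+O(r^{q+\beta}),\quad\gamma_0Dw=DV+O(r^{q-1+\beta}),\quad V=b\nabla C,\quad b=\frac{\gamma_0}{|\delta_j||\nabla C|^\tau}.
\end{equation}

The orbits which hit $0$ start in a null set. Consider any other orbit tending to $0$. Put $\theta_k=x_k/r_k$ and $h_k=r_k^{q-1}$, and let $G_k$ be the gradient at $\theta_k$ of the restriction of $C$ to the unit sphere. Then
\begin{align*}
\theta_{k+1}&=\theta_k-h_kb(\theta_k)G_k+O(h_kr_k^\beta),\\
r_{k+1}&=r_k\big(1-p\,h_kb(\theta_k)C(\theta_k)+O(h_kr_k^\beta)\big).
\end{align*}
As $r_k\to0$, we have $\sum h_k=\infty$. Below, $k$ is large and $c$ denotes positive constants.

{\bf Step 1: $C(\theta_k)$ stays positive.} By Euler's identity and regularity, the spherical gradient of $C$ is bounded away from $0$ on some band $|C|\leq c_1$. In this band each step lowers $C(\theta_k)$ by at least $ch_k$. So if $C(\theta_k)\leq c_1$ for a large $k$, then $C(\theta_l)<-c_1$ for some $l\geq k$. This contradicts $f(x_l)\geq f(0)$. Hence $C(\theta_k)>c_1$ and $r_{k+1}\leq(1-ch_k)r_k$.

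{\bf Step 2: $\theta_k$ converges.} Put $\ell_k=C(\theta_k)+r_k^\beta$ and $s_k=|G_k|+r_k^{\beta/2}$. The recursions give
$$\ell_k-\ell_{k+1}\geq ch_k(|G_k|^2+r_k^\beta)-O(h_kr_k^\beta|G_k|+h_k^2s_k^2)\geq c'h_ks_k^2,$$
and $|\theta_{k+1}-\theta_k|=O(h_ks_k)$. Let $\ell=\lim\ell_k$. By \L ojasiewicz's gradient inequality on the compact sphere, there is $\nu\in[1/2,1)$ with $|C(\theta_k)-\ell|^\nu=O(|G_k|)$. Thus $(\ell_k-\ell)^\nu=O(s_k)$, and by concavity
$$(\ell_k-\ell)^{1-\nu}-(\ell_{k+1}-\ell)^{1-\nu}\geq c|\theta_{k+1}-\theta_k|.$$
So $\theta_k$ has a limit $\theta$, with $C(\theta)>0$. Since $\sum h_k|G_k|^2<\infty$ and $\sum h_k=\infty$, we have $\nabla C(\theta)=pC(\theta)\theta$.

{\bf Step 3: a null set.} For any unit vector $\theta$ with these two properties, $\theta$ is an eigenvector of $\nabla^2C(\theta)$ with positive eigenvalue. Hence
$$M=DV(\theta)=b(\theta)(Id-\tau\theta\theta^\top)\nabla^2C(\theta)$$
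is symmetric and non-zero. By Lemma \ref{levi}, its least eigenvalue is at most $0$.

Let $\Gamma$ be a short and narrow open convex cone around $\theta$. On $\Gamma$ we have $|x_+|\leq|x|(1-c|x|^{q-1})$, with $c$ depending only on $\theta$. By \eqref{V}, after shrinking $\Gamma$ we also have $\|\gamma_0r^{1-q}Dw-M\|\leq\epsilon$, where $\epsilon<c/4$ is as in Lemma \ref{cone}.

Let $x_k$ and $y_k$ be two orbits which stay in $\Gamma$ and tend to $0$. Put $v_k=y_k-x_k$ and $R_k=\max\{|x_k|,|y_k|\}$. Integration along the segment gives $v_{k+1}=v_k-h(M+E)v_k$, with $0<h\leq R_k^{q-1}$ and $\|E\|\leq\epsilon$. If $v_0\in\mathcal K$, then
$$|\Pi v_{k+1}|\geq(1-2\epsilon R_k^{q-1})|\Pi v_k|,\qquad R_{k+1}\leq(1-cR_k^{q-1})R_k.$$
Since $\sum R_k^{q-1}=\infty$, this forces $|v_k|/R_k\to\infty$, whereas $|v_k|\leq2R_k$. So the starting points of such orbits form a null set. Countably many cones $\Gamma$ cover all possible limit directions, and admissibility completes the proof.

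2) For almost every system in $\mathcal F$, the forms $Q_4,Q_2$ have no common zero except $0$. Then $f$ has compact sublevels and there are finitely many roots.

At a fixed unit vector $x$, the vector $\nabla C(x)$ is a surjective affine function of $Q_4$ with values in $\R^4$. The unit sphere has dimension $3$. So, by Sard's theorem, the leading form at $0$ is regular of degree $4$ for almost every system.

Now let $x\neq0$ be a false critical point, and let $x'$ be complex linearly independent of $x$. The numbers $a=Q_4(x)$, $b=Q_2(x)$, $a'=dQ_4(x)x'$ and $b'=dQ_2(x)x'$ can be varied independently by varying the system. The values of $\partial f(x)$ on $x$ and $x'$ are
$$4|a+\tfrac12|^2+2|b|^2-1+4i\im a\qquad\text{and}\qquad(1+\bar a)a'+\bar bb'.$$
The first is a submersion in $(a,b)$ where it vanishes. The second is a submersion in $(a',b')$, since $(1+a,b)\neq0$. By parametric transversality, for almost every system all false critical points other than $0$ are non-degenerate.

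There are then at most countably many critical points, so every orbit converges by Lemma \ref{basic}. By part 1), the limit is a root for almost every initial point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
Write $T(1,x)=a+Bx$, so that $\nabla f_T(x)=B^*\nabla\Phi(a+Bx)$. Euler's identity gives $\ip{\nabla\Phi(z)}z\geq2\Phi(z)$, so $\nabla\Phi\neq0$ where $\Phi>0$. By varying $B$ while keeping $x$ and $a+Bx$ fixed, we see that $(x,T)\mapsto\nabla f_T(x)$ is a submersion on $\{f_T(x)>0\}$. Hence, for almost every $T$, all false critical points of $f_T$ are non-degenerate. In particular they are at most countably many.

Replacing $T$ by $T\diag(1,t,\ldots,t)$ replaces $f_T$ by $f_T(t\,\cdot)$. So by Lemma \ref{adm} and Fubini's theorem, the parameters are admissible for $f_T$ for almost all $(T,\delta)$. The case $p=2$ of the preceding proof used only admissibility. Together with Lemma \ref{basic}, it shows that for almost every $x_0$ all cluster points in $\C^n$ are roots.

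1) It remains to consider subsequences with $|x_k|\to\infty$. The values of the $P_i$ at $z_k=T(1,x_k)$ are bounded, because $f_T(x_k)$ does not increase. By homogeneity, $P_i(z_k/|z_k|)\to0$.

2) For almost every $T$, the finite set $Z$ lies in the chart. By 1), the sequence is then bounded, and all its cluster points are roots. At a simple root the Hessian is positive definite. So part 2) or part 3) of Lemma \ref{basic} applies.

3) Near a simple root $x^*$ the rate $\gamma=1$ is accepted, as in the case $p=2$ above. Also $|A|=H(x^*)+O(|x-x^*|^{\min\{1,\tau\}})$. Hence $x-w(x)-x^*=O(|x-x^*|^{1+\min\{1,\tau\}})$.
\end{proof}

For the last theorem we need two properties of the function \eqref{sphere}.

\begin{lemma}\label{land}
At a point where $0<f\leq1$, the matrix $H$ has an eigenvalue of modulus at most $2|g|$. If moreover $|g|\leq f/10$, then $\sigma\geq f/3$.
\end{lemma}

\begin{proof}
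Put $\xi=|z|^2-1$, so that $|\xi|\leq1/(2d)$. As $f$ is invariant under $z\mapsto e^{i\varphi}z$, we have $H(iz)=ig$. This proves the first claim.

Let $|g|\leq f/10$ and $d_i=\deg P_i$. We have
$$\ip gz=2\sum d_i|P_i|^2+16d^2\xi|z|^2.$$
This gives $2d|\xi|\leq(\Phi+|g|)/2$, so $4d^2\xi^2\leq f/2$ and $\Phi\geq f/2$. The same identity then gives $16d^2\xi|z|^2\leq2|g|-2\Phi$, whence $16d^2\xi\leq-f/2$.

Write $P=(P_1,\ldots,P_N)$. Since $N-1<n$, there is a unit vector $v$, Hermitian-orthogonal to $z$, with $dP(z)v\in\C P(z)$. Differentiating $f$ along $\C v$ shows that $|g|\geq2|dP\,v|\,|P|$. So $|dP\,v|^2\leq f/200$, and
$$\tfrac12\big(\ip{Hv}v+\ip{H(iv)}{iv}\big)=2|dP\,v|^2+16d^2\xi\leq-f/3.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th4}]
We may assume that $f(x_0)>0$. All iterates satisfy $f\leq1$. Write $A=H+\mu Id$, so that $2\rho\leq\mu\leq4m\rho$ and $\|A\|\leq B:=L+4m\kappa\sqrt L$. Put $\omega=|A^{-1}g|\geq|g|/B$. For any basis, $|w|\leq|g|/\rho$ and $\ip gw\geq\rho|w|^2$. The choice of $\kappa$ gives
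\begin{equation}\label{small}
|w|\leq1/d,\qquad L|w|\leq\rho/K,\qquad L|g|\leq\rho^2/K,\qquad2|g|\leq\rho.
\end{equation}
In particular $\widehat w=w$, and all trial steps stay in the ball where the bound $L$ holds.

{\bf Step 1: steps in an eigenbasis.} Here $|w|=\omega$, $\ip{Hw}w\leq\ip gw$ and $L|w|^3\leq\ip gw$. By Taylor's formula, $\gamma=1$ is accepted. If $\lambda_i$ are the eigenvalues of $H$, the coordinates of $g-Hw$ are $(|\lambda_i+\mu|-\lambda_i)w_i$, and the factors in brackets are at least $\mu$. Also $|g_+-(g-Hw)|\leq L\omega^2/2\leq\rho\omega$. Therefore
\begin{equation}\label{eig}
f_+\leq f-\frac{|g|^2}{3B},\qquad|g_+|\geq\rho\omega\geq\frac{|g|^{3/2}}B.
\end{equation}

{\bf Step 2: steps with $\sigma\geq K\rho$.} We call these {\it escape steps}. Put $\Theta=|H_-g|$ and $Y=\sigma\rho\omega$. We claim that for each escape step
\begin{equation}\label{grow}
\Theta_+\geq\tfrac32\max\{\Theta,\eta Y\}.
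\end{equation}

The basis used differs from an eigenbasis only inside an invariant subspace of dimension at most $3$. Each coordinate of $w$ satisfies $|w_i|=|\ip{A^{-1}g}{Ae_i}|/|Ae_i|\leq\omega$. Using the Cauchy--Schwarz inequality in that subspace, we get
$$|w|\leq2\omega,\qquad|Aw|\leq2|g|,\qquad\ip{Hw}w\leq\ip{|A|w}w\leq3\ip gw.$$
It follows that $\gamma\geq1/3$ and $|g_+|\leq8m|g|$.

The map $H\mapsto H_-$ is $1$-Lipschitz in the Frobenius norm, because $H_-$ is the projection of $-H$ to the convex cone of positive semidefinite matrices. By \eqref{small},
\begin{equation}\label{err}
\begin{aligned}
\Theta_+&\geq|H_-(g-\gamma Hw)|-\tfrac12\sigma L|w|^2-\sqrt m\,L|w|\,|g_+|\\
&\geq|H_-(g-\gamma Hw)|-2Y/K.
\end{aligned}
\end{equation}

Suppose that $\Theta\geq\eta Y$, so that the eigenbasis is used. In passing from $g$ to $g-Hw$, the coordinates with $\lambda_i\leq-\mu/2$ are multiplied by $1+|\lambda_i|/|\lambda_i+\mu|\geq2$. The other coordinates contribute to $H_-g$ a vector of norm at most $\mu^2\omega/4\leq4m^2Y/K$. Hence $\Theta_+\geq2\Theta-10m^2Y/K\geq\frac32\Theta$.

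Suppose that $\Theta<\eta Y$. By the choice of $u$, we have $|\ip gu|\geq|Au|\,\omega/\sqrt m$. So $u\neq v$, since otherwise $\Theta\geq Y/\sqrt m$. Put $a=|Au|$, $b=|Av|\in[\sigma/2,\sigma]$ and $M=\max\{a,b\}$. By Lemma \ref{land} and \eqref{small}, $|As|\leq5m\rho\leq b/2$; in particular $s\neq v$.

One of the permitted vectors $y$ satisfies
$$\big|a^2-|Ay|^2\big|\geq M^2/8.$$
Indeed, if $s=u$ we take $y=v$. If $s\neq u$, the two available values of $|Ay|^2$ are $b^2$ and a number at most $5b^2/8$, and one of them works.

For this $y$, let $e,e'$ be the two rotated vectors. Since $Au\perp Ay$, the numbers $|Ae|$ and $|Ae'|$ do not depend on the sign $\pm$. They are at most $M$, and their squares differ by $\frac7{25}\big|a^2-|Ay|^2\big|$. So their reciprocals differ by at least $7/(400M)$. The two signs give values of $\ip wv$ which differ by
$$\frac{24}{25}\Big(\frac1{|Ae|}-\frac1{|Ae'|}\Big)\ip gu\ip yv.$$
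Since $\ip yv\geq1/\sqrt2$ and $a/M\geq\rho/\sigma$, the basis chosen by G5 has
$$|\ip wv|\geq\frac{|\ip gu|}{200M}\geq\frac{\rho\omega}{200\sqrt m\,\sigma}.$$
Now \eqref{err} gives
$$\Theta_+\geq\tfrac13\sigma^2|\ip wv|-\Theta-2Y/K\geq2\eta Y.$$
This proves \eqref{grow}.

{\bf Step 3: counting.} By \eqref{eig} and \eqref{grow}, the gradient never vanishes. We always have $\Theta\leq L^2$, and at an escape step $Y\geq|g|^2/B$. So a run of consecutive escape steps which starts with gradient $g$ has length $O(\log(mB/|g|))$.

Every other step uses an eigenbasis and has $\sigma<K\kappa|g|^{1/2}$. By Lemma \ref{land}, it has $|g|\geq(f/(3K\kappa))^2$. By \eqref{eig}, $f_+\leq f-f^4/D$, where $D=3B(3K\kappa)^4\leq(2nd)^{O(1)}$. Such a step increases $f^{-3}$ by at least $3/D$. Hence there are $O(D\epsilon^{-3})$ of these steps while $f>\epsilon$.

After each of them, $|g_+|\geq(\epsilon/(2nd))^{O(1)}$ by \eqref{eig}. At the initial point, which lies on the unit sphere, Euler's identity gives $|g|\geq2f$. Thus, while $f>\epsilon$, every run of escape steps has length $O(\log(2nd/\epsilon))$. This proves the bound.

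In particular $f(x_k)\to0$, so all cluster points of $[x_k]$ lie in $Z$. Moreover $g(x_k)\to0$, so $|w|\leq|g|^{1/2}/\kappa\to0$ and the cluster set is connected. If $Z$ is finite, it is a single point.
\end{proof}

\section{Feasibility}\label{S3}

{\bf The assumptions:}

The condition $N\leq n$ cannot be dropped. For small $\epsilon>0$, the solvable system $z^2-1=\epsilon(z-1)=0$ gives a non-degenerate local minimum of $f$ near $-1$ which is not a root. Complex unknowns are needed too: the square of $x^3-3x+3$ has such a minimum at $x=1$ on the real line.

The region built in Lemma \ref{trap} is invariant for every learning rate in $(0,1]$ and every bounded choice of shift coefficients, including $0$. So the examples of Theorem \ref{Th1} also trap New Q-Newton's method without line search and the unregularised saddle-free Newton method. The failure in part 2) survives small changes of the weights of the two equations and small linear changes of the unknowns, since these preserve $\mathcal F$.

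We do not know whether BNQN with $\tau<1/2$ is generally convergent for every proper square system in its given coordinates. Theorem \ref{Th2} handles only false critical points with a regular leading form. Theorems \ref{Th3} and \ref{Th4} cover all systems, but they do so by changing the formulation.

\medskip
{\bf Implementation:}

Theorem \ref{Th3} needs no change to existing code. One homogenises the equations and makes one random linear substitution, which may be as close to the identity as desired. If the original system has solutions at infinity, the method may find one of those.

A step of G5 needs one eigendecomposition, as in BNQN, followed by at most four trial rotations and at most one reduction of the learning rate. The normalisation $\Phi\leq1$ can be obtained from any upper bound on the coefficients. The constants in G5 were chosen to keep the proof short. We have not optimised them or tested the method numerically.

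\end{document}
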